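# How Short Can a Real Symmetric Orthogonal Generator Be?

Claude

*Autonomous unpublished manuscript*

We ask how short the support of a real, symmetric function can be if its integer translates are orthonormal and it has approximation order $L$. Without symmetry, the minimal length is $L$. We prove that with symmetry it is $(2/\gamma)L+O(L^{1/5}\log L)$, where $\gamma$ is the positive root of $\coth\gamma=\gamma$, so that $2/\gamma=1.6671\ldots$. The lower bound covers real symmetric orthonormal scaling functions for every integer dilation factor. Up to the error term, it is attained by $C^\infty$ generators, and also by scaling functions whose dilation factor is odd and sufficiently large in terms of $L$. The proof reduces orthogonality to a convex constraint on quasi-orthogonal functions, and then solves the associated potential problem in closed form. We also show that quasi-orthogonality allows strictly shorter supports even at exponential accuracy. For every $\alpha>1+2/\pi=1.6366\ldots$ and all large $L$, some real symmetric quasi-orthogonal function of order $L$ and length at most $\alpha L$ has Riesz bounds exponentially close to one.

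## 1. INTRODUCTION

A single real function $\varphi$ can serve for both the analysis and the synthesis of a signal $s$, through the operator

$$Q_\varphi s(x)=\sum_{k\in\mathbb Z}\langle s,\varphi(\cdot-k)\rangle\,\varphi(x-k). \tag{1}$$

One would like $\varphi$ to be short, to have a high order of approximation $L$, and to be symmetric. One would also like its translates to be orthonormal, so that (1) is a least-squares projector.

These requirements compete. A function of order $L$ has a support of length at least $L$ [3], and this length is compatible with orthogonality if symmetry is dropped (cf. [2] and Section 2.3). Among real, compactly supported, dyadic scaling functions, only the Haar function is both symmetric and orthogonal [9]. Real symmetric examples have been constructed for larger dilation factors [6, 10, 1, 12]. Complex values offer another way out: for odd $L$, symmetry then requires no increase in filter length [11, 17]. For the real case, we have not found an earlier determination of how the minimal length grows with $L$.

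Unser [15] proposed to keep the symmetry and to weaken orthogonality to *quasi-orthogonality*, which asks only that the autocorrelation of $\varphi$ be a quasi-interpolant of order $2L$. His quasi-orthogonal splines have length $3L-2$. He also observed, as a consequence of his Proposition 6, that a symmetric orthogonal function of order $L$ has vanishing moments of orders $1,\dots,2L-1$. This is about twice as many as quasi-interpolation requires.

Our question is how much support these additional moments consume. Let $W(L)$ be the infimum of the support lengths of real symmetric orthogonal functions of order $L$. We show that

$$W(L)=\frac{2}{\gamma}\,L+O(L^{1/5}\log L),\qquad \coth\gamma=\gamma,\quad \gamma=1.19967\ldots \tag{2}$$

Symmetry therefore lengthens the support by slightly more than two thirds. Table 1 places this result among its neighbors.

**TABLE 1.** Support lengths of real generators of order $L$

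| Class | Length | Source |
|---|---|---|
| Orthogonal, no symmetry | minimum $L$ | [2, 3] |
| Symmetric, quasi-orthogonal, Riesz bounds $1+O(e^{-cL})$ | at most $(1+2/\pi+\varepsilon)L$, for large $L$ | Theorem 3 |
| Symmetric, orthogonal | infimum $(1.6671\ldots+o(1))L$ | Theorem 1 |
| Unser's symmetric quasi-orthogonal splines | $3L-2$ | [15] |

Section 2 replaces orthogonality by an inequality and gives a moment-matching design rule. Section 3 introduces two comparison functions, whose properties are verified in the Appendix. In Section 4, we prove (2) and extend it to scaling functions. Section 5 shows that an exponentially small violation of orthogonality lowers the constant.

## 2. PRELIMINARIES: ORTHOGONALITY AS A CONVEX CONSTRAINT

### 2.1. Definitions

All generators are real-valued, compactly supported functions in $L_2(\mathbb R)$. The *length* of $\varphi$ is that of the smallest interval containing its support. *Symmetric* means even after a translation. We put

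$$\hat\varphi(\omega)=\int\varphi(x)e^{-i\omega x}dx,\qquad A_\varphi(\omega)=\sum_{k\in\mathbb Z}|\hat\varphi(\omega+2\pi k)|^2,\qquad I=[-\pi,\pi].$$

If $\varphi$ is supported in $[-r,r]$, then $A_\varphi$ is a cosine polynomial of degree less than $2r$. Its extreme values are the Riesz bounds, and $\|Q_\varphi\|=\max A_\varphi$. We call $\varphi$ *orthogonal* if $A_\varphi\equiv1$.

We say that $\varphi$ has *order* $L$ if $\hat\varphi(0)=1$ and $\hat\varphi$ has zeros of multiplicity at least $L$ at $2\pi k$, $k\neq0$ [14]. In that case $A_\varphi=|\hat\varphi|^2+O(\omega^{2L})$, because $\omega\mapsto(\hat\varphi(\omega+2\pi k))_{k\ne0}$ is an entire $\ell_2$-valued function. A function of order $L$ is a *quasi-interpolant* if $\hat\varphi=1+O(\omega^L)$. It is *quasi-orthogonal* if $|\hat\varphi|^2=1+O(\omega^{2L})$ [15].

Unless stated otherwise, $C$ and $c$ denote positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$.

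DEFINITION 1. A generator $\varphi$ is *$(L,r)$-admissible* if it is even, is supported in $[-r,r]$, and satisfies

$$\hat\varphi(\omega)=1+O(\omega^{2L}),\qquad A_\varphi\le1. \tag{3}$$

These conditions are convex, and they force $\varphi$ to have order $L$. They describe the even quasi-orthogonal functions whose quasi-projection (1) is nonexpansive. No lower Riesz bound is imposed.

### 2.2. Completion

A nonnegative defect such as $1-A_\varphi$ can be factored by the Fejér–Riesz lemma. In tight frame constructions, the factor yields an additional generator [5, 17]. Here we absorb it into $\varphi$ itself.

LEMMA 1. *Let $\varphi$ be even, of order $L$, and supported in $[-r,r]$, with $\hat\varphi=1+O(\omega^{2L})$. Let $B\ge A_\varphi$ be a cosine polynomial of degree less than $2r$ with $B=1+O(\omega^{2L})$. Then there is an even $C^\infty$ function $\psi$, supported in $[-r,r]$, such that $\varphi+\psi$ has order $L$ and $A_{\varphi+\psi}=B$.*

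*Proof.* Let $N$ be the largest integer less than $2r$. Write $B-A_\varphi=|q|^2$ with $q(\omega)=\sum_{k=0}^Nq_ke^{-ik\omega}$ and real $q_k$. Then $q$ vanishes to order at least $L$ on $2\pi\mathbb Z$.

Choose $0<\eta\le\min(\frac12,r-\frac N2)$ and let $E=(-\frac N2,-\frac N2+\eta)$. The integer translates of $E$ and of $-E$ are pairwise disjoint. Only finitely many translates of $\varphi$ meet $E$, so there is a real $w\in C_c^\infty(E)$ that is orthogonal to all of them and has $\|w\|^2=\frac12$. Set

$$\psi(x)=\sum_{k=0}^Nq_k\,[\,w(x-k)+w(-x-k)\,]. \tag{4}$$

This function is even and supported in $[-r,r]$, and $A_\psi=|q|^2$. Since $\varphi$ is even, all translates of $\psi$ are orthogonal to $\varphi$. Hence $A_{\varphi+\psi}=A_\varphi+|q|^2=B$. Finally, $\hat\psi=2\operatorname{Re}(q\hat w)$ vanishes to order at least $L$ on $2\pi\mathbb Z$. ■

PROPOSITION 1. *For $L\ge1$ and $r>0$, the following statements are equivalent:*

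(i) *some even orthogonal function of order $L$ is supported in $[-r,r]$;*

(ii) *some orthogonal quasi-interpolant of order $L$ is supported in $[-r,r]$;*

(iii) *there is an $(L,r)$-admissible function.*

*Proof.* Under (i), $\hat\varphi$ is real and $\hat\varphi^2=1+O(\omega^{2L})$, which gives (ii). Under (ii),

$$2(1-\operatorname{Re}\hat\varphi)=|1-\hat\varphi|^2+1-|\hat\varphi|^2=O(\omega^{2L}),$$

so the even part of $\varphi$ is admissible. Lemma 1 with $B=1$ shows that (iii) implies (i). ■

### 2.3. Moment Matching with Prescribed Zeros

We design generators by Taylor matching, as in [15]. The positivity argument is the familiar one behind the Daubechies filters [9].

LEMMA 2. *Let $\Phi(z)=\prod_j(1-z^2/x_j^2)$, where $x_j>\pi$ and $\sum x_j^{-2}<\infty$. Let $S$ be a positive multiple of $z^{2L}\Phi(z)$, and put $S_*=\max_IS$. Write $1/\Phi(z)=\sum_kc_kz^{2k}$ and*

$$f_S(z)=\Phi(z)\sum_{k<L}c_kz^{2k}.$$

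*Then $f_S=1+O(z^{2L})$, $0<f_S\le1$ on $I$, and $|f_S(\omega)|\le L|S(\omega)|/S_*$ for real $|\omega|\ge\pi$.*

*Proof.* The $c_k$ are nonnegative and the series converges on $I$. This gives the first two claims. Let $S(\omega_*)=S_*$ with $0<\omega_*\le\pi$. Since $c_k\omega_*^{2k}\Phi(\omega_*)\le1$, we have $c_k\omega^{2k}\le(\omega/\omega_*)^{2L}/\Phi(\omega_*)$ for $k<L$ and $|\omega|\ge\pi$. Summing over $k$ gives the third claim. ■

If $S$ has exponential type at most $r$ and is square integrable on $\mathbb R$, then so is $f_S$. By the Paley–Wiener theorem, $f_S$ is then the Fourier transform of an even generator supported in $[-r,r]$.

As an example, take $\Phi(z)=(\sin(z/2)/(z/2))^{2L}$. The resulting generator is continuous and supported in $[-L,L]$; it is the Lagrange interpolation kernel. The sum $\sum_kf_S(\omega+2\pi k)$ is a cosine polynomial of degree less than $L$ that equals $1+O(\omega^{2L})$, so it is identically one. Since $f_S\ge0$, the kernel is $(L,L)$-admissible, and

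$$W(L)\le2L\qquad\text{for every }L\ge1.$$

Alternatively, factor $\sum_{k<L}c_k\omega^{2k}=|p(i\omega)|^2$ with a real polynomial $p$. Applying $p(d/dx)$ to the B-spline of order $L$ gives an orthogonal function of length $L$, in general not symmetric. Functions of this kind arise as limits of $M$-band Daubechies scaling functions [2].

## 3. TWO COMPARISON FUNCTIONS

If $f=\hat\varphi$ satisfies (3), then for $\omega\in I$ and $k\ne0$,

$$f(\omega+2\pi k)^2\le1-f(\omega)^2\le2(1-f(\omega)). \tag{5}$$

Thus the stopband error is at most of the order of the square root of the passband error. We therefore look for potentials whose values on each stopband are exactly half their values on $I$. They can be expressed through the map

$$J(s)=2s-\log\frac{s+1}{s-1},\qquad J'(s)=\frac{2s^2}{s^2-1},\qquad s\notin[-1,1]. \tag{6}$$

Note that $J(\gamma)=0$. Claeys and Wang [7] used maps of this form to solve an equilibrium problem in random matrix theory.

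Write $z=\omega+iy$. We show in the Appendix that, for $y>0$, each of the equations

$$e^{2s_0}\,\frac{s_0-1}{s_0+1}=e^{iz},\qquad J(s_1)=-iz$$

has exactly one solution in the right half-plane. Put $\sigma=1/\gamma$ and

$$h(s)=\log\left|\frac{s-\gamma}{s+\gamma}\right|+2\sigma\operatorname{Re}s,\qquad U=h(s_0)+h(s_1),\qquad Y=2\operatorname{Re}(s_0+s_1). \tag{7}$$

The value $\sigma=1/\gamma$ is the one that makes $s=0$ a critical point of $h$. This is the origin of the constant in (2).

We extend $U$ and $Y$ to the real axis by taking limits, and to $y<0$ by reflection. Let $d(\omega)=\operatorname{dist}(\omega,2\pi\mathbb Z)$, and let $\mathcal P$ denote the Poisson integral in either half-plane.

PROPOSITION 2. *The functions $U$ and $Y$ are even and have the following properties.*

(a) *For $\omega\in I$ and $k\neq0$, we have $U(\omega+2\pi k)=\frac12U(\omega)$ and $Y(\omega+2\pi k)=\frac12Y(\omega)$. On $(0,\pi]$, $U$ increases and $Y$ decreases. Both vanish at $\pi$.*

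(b) *The functions $U-\log|z\sin(z/2)|$ and $Y$ are continuous and $O(1+|z|)$ on $\mathbb C$. They are harmonic off the rays $(-\infty,-\pi]$ and $[\pi,\infty)$. Moreover, $U=\sigma|y|+\mathcal PU$ and $Y=|y|+\mathcal PY$.*

(c) *On $\mathbb R$, $|U'(\omega)|\le C/d(\omega)$, and $Y$ is Hölder continuous with exponent $\frac13$. For complex $z$ near $\pi$,*

$$|U(z)|\le C|z-\pi|^{5/3},\qquad Y(z)\ge c|z-\pi|^{1/3}.$$

(d) *For $|\omega|>\pi$ with $\omega\notin\pi\mathbb Z$,*

$$0\le\partial_yU(\omega+i0)\le C,\qquad c\le\partial_yY(\omega+i0)\le C\,d(\omega+\pi)^{-2/3}.$$

The proof is in the Appendix. By (a) and (b), $Y$ is bounded on $\mathbb R$, and

$$e^{U(\omega)}\asymp\omega^2\quad(|\omega|\le\pi),\qquad e^{U(\omega)}\asymp d(\omega)\quad(|\omega|\ge\pi). \tag{8}$$

## 4. THE MINIMAL SUPPORT

THEOREM 1. *There is an absolute constant $C$ such that, for every $L\ge2$:*

(i) *every real symmetric orthogonal function of order $L$ has length at least $2L/\gamma-CL^{1/5}\log L$;*

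(ii) *some such function of class $C^\infty$ has length at most $2L/\gamma+CL^{1/5}\log L$.*

A function of order $L$ also has every smaller order, so it suffices to treat large $L$. Throughout this section, $K$ is a large constant and

$$\tau=KL^{1/5}\log L,\qquad\delta=L^{-3/5},\qquad\text{so that}\quad L\delta^{5/3}=1,\quad\tau\delta^{1/3}=K\log L. \tag{9}$$

We take $L$ so large that $\tau\le L/2$. In the proof, the constants $C$ and $c$ do not depend on $K$.

### 4.1. The Lower Bound

Let $r=\sigma(L-2)-\tau$. By Proposition 1, it is enough to show that no $(L,r)$-admissible function exists. Suppose that $f$ is the Fourier transform of one. Then $|f(z)|\le e^{r|y|}$. Also $2f(\pi)^2=f(\pi)^2+f(-\pi)^2\le1$. Set

$$u=LU-\tau Y,\qquad v=(L-2)U-\tau Y,\qquad m=\sup_{0<|\omega|\le\pi}|1-f(\omega)|\,e^{-u(\omega)}.$$

The number $m$ is finite by (3) and (8). Evaluating at $\pi$ gives $m\ge1-2^{-1/2}$. By (5) and Proposition 2(a),

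$$|f(\omega)|\le\sqrt{2m}\;e^{u(\omega)},\qquad|\omega|\ge\pi. \tag{10}$$

*Step 1: the derivative on the stopbands.* We use the following local estimate. Suppose that $|f|\le e$ on the disc $|z-\omega|\le\ell$, and that $|f|\le\varepsilon$ on its real diameter. Then

$$|f'(\omega)|\le C\varepsilon\,(1+\log^+(1/\varepsilon))/\ell. \tag{11}$$

For $\varepsilon\ge1$, this is Cauchy's inequality. For $\varepsilon<1$, the two-constants theorem in each half-disc gives

$$\log|f(z)|\le\log\varepsilon+C(1+\log(1/\varepsilon))\,|z-\omega|/\ell,$$

and we apply Cauchy's inequality with radius $\ell/(1+\log(1/\varepsilon))$.

Fix $|\omega|\ge\pi$ with $d=d(\omega)>0$, and take $\ell=d/L^3$. Then $|f|\le e$ on the disc. By Proposition 2(c), $u$ varies by at most $C$ on the diameter. Hence (10) allows us to take $\varepsilon=C\sqrt m\,e^{u(\omega)}$. This choice is also valid if the diameter meets $I$, since then $u(\omega)\ge-C$, while $|f|\le1$ on $\mathbb R$. By (8), $1+\log^+(1/\varepsilon)\le CL/d$. Using (8) again, we obtain

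$$|f'(\omega)|\le CL^4\sqrt m\,d^{-2}e^{u(\omega)}\le CL^4\sqrt m\,e^{v(\omega)}. \tag{12}$$

*Step 2: the maximum principle.* The derivative $f'$ vanishes at $0$ to order at least $2L-1=3+2(L-2)$. Thus $F=f'/z^3$ is entire, and by Proposition 2(b),

$$G=\log|F|-v$$

is subharmonic near every point of $(-\pi,\pi)$, including $0$.

An entire function of exponential type at most $r$ that is bounded on $\mathbb R$ satisfies $\log|F|\le r|y|+\mathcal P\log|F|$ [4, Chap. 6]. Since $v=r|y|+\mathcal Pv$, we have $G\le\mathcal PG$ off the real axis. By (12), $G\le\kappa:=\log(CL^4\sqrt m)$ at all real points with $|\omega|\ge\pi$ and $\omega\notin2\pi\mathbb Z$.

Suppose that $\kappa'=\max_IG$ exceeds $\kappa$. This maximum is then attained in $(-\pi,\pi)$, while $G\le\mathcal PG<\kappa'$ off the axis. This contradicts the sub-mean value property. Therefore $G\le\kappa$ on $I$, and hence also off the axis. By continuity,

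$$|f'(z)|\le CL^4\sqrt m\,|z|^3e^{v(z)},\qquad z\in\mathbb C. \tag{13}$$

*Step 3: a bound on $m$.* The function $v$ increases on $(0,\pi]$. Integrating (13) and using (8), we find that

$$|1-f(\omega)|\le CL^4\sqrt m\,\omega^4e^{v(\omega)}\le CL^4\sqrt m\,e^{u(\omega)},\qquad\omega\in I.$$

Hence $m\le CL^4\sqrt m$, that is, $\sqrt m\le CL^4$.

*Step 4: the band edge.* By (9) and Proposition 2(c), $v\le C-cK\log L$ on the circle $|z-\pi|=\delta$. By monotonicity, the same bound holds on $[0,\pi-\delta]$. From (13) and the maximum modulus principle in the disc, we get $|f'|\le CL^{8-cK}$ on all of $[0,\pi]$.

Choose $K\ge9/c$. Then $f(\pi)=1+O(1/L)$, which contradicts $2f(\pi)^2\le1$ for large $L$. This proves Theorem 1(i). ■

### 4.2. The Construction

We now reverse the sign of $\tau$ and put

$$u=LU+\tau Y,\qquad V=u-L\log|z\sin(z/2)|,\qquad r=\sigma L+\tau+1.$$

By Proposition 2(b) and (d), $V$ is subharmonic. Its Riesz measure is

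$$d\mu(t)=\pi^{-1}\partial_yu(t+i0)\,dt,\qquad|t|>\pi.$$

The points of $\pi\mathbb Z$ carry no mass, because $V$ is continuous. The density is bounded below by a positive number, and every interval of length $\ell\le2$ has mass at most $CL\ell^{1/3}$. We claim that

$$V(z)=V(0)+\int_\pi^\infty\log|1-z^2/t^2|\,d\mu(t). \tag{14}$$

Indeed, the integral minus $V$ is harmonic in $\mathbb C$ and bounded above by $O(1+|z|)$, so it is affine. It is also even, so it is constant.

We discretize $\mu$ into unit masses, a standard device in weighted approximation [13]. Define $\pi=t_0<t_1<\cdots$ by $\mu([t_{j-1},t_j])=1$, and set

$$\Pi(z)=\prod_{j\ge1}(1-z^2/t_j^2).$$

Comparing the logarithm of the $j$th factor with its $\mu$-average over $[t_{j-1},t_j]$ gives

$$\Pi(\omega)\ge e^{V(\omega)-V(0)}\quad(\omega\in I),\qquad\Pi(iy)\le e^{V(iy)-V(0)}\quad(y\in\mathbb R). \tag{15}$$

Next let $\omega\in[t_{n-1},t_n]$. The function $t\mapsto\log|1-\omega^2/t^2|$ decreases for $t<\omega$ and increases for $t>\omega$. We bound its value at $t_j$ by its average over $[t_{j-1},t_j]$ when $j<n$, and over $[t_j,t_{j+1}]$ when $j\ge n$. Only the interval $[t_{n-1},t_n]$ is left out. On this interval,

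$$-\log|1-\omega^2/t^2|\le\log(1+\omega)+\log^+(1/|t-\omega|).$$

The $\mu$-integral of the last term over the interval is at most

$$\int_0^\infty\min(1,CLe^{-\lambda/3})\,d\lambda\le3\log L+C.$$

Consequently,

$$|\Pi(\omega)|\le CL^3|\omega|\,e^{V(\omega)-V(0)},\qquad|\omega|\ge\pi. \tag{16}$$

The function $\Theta(z)=\prod_{j\ge1}\sin(2^{-j}z)/(2^{-j}z)$ has exponential type one and decreases rapidly on $\mathbb R$. Its zeros are the nonzero multiples of $2\pi$. Define

$$S(z)=e^{V(0)}\,(z\sin(z/2))^L\,\Pi(z)\,\Theta(z).$$

This function has the form required in Lemma 2, so $|S(z)|\le|S(i|z|)|$. By (15) and Proposition 2(b), it has exponential type at most $r$. By (16), it decreases rapidly on $\mathbb R$.

On $I$, we have $S\ge ce^u$ by (15). Combining this with (16) and Proposition 2(a), we obtain

$$\sum_{k\ne0}S(\omega+2\pi k)^2\le CL^6e^{u(\omega)}\le CL^6S(\omega),\qquad\omega\in I. \tag{17}$$

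Moreover, (9) and Proposition 2(c) give $S_*\ge S(\pi-\delta)\ge cL^{cK}$.

Now take $f=f_S-S/(2S_*)$. Then $f=1+O(\omega^{2L})$. On $I$, we have $-\frac12\le f\le1-S/(2S_*)$, and therefore $f^2\le1-S/(2S_*)$. By Lemma 2 and (17),

$$\sum_{k\ne0}f(\omega+2\pi k)^2\le CL^8\,\frac{S(\omega)}{S_*^2}\le\frac{S(\omega)}{4S_*},\qquad\omega\in I,$$

provided that $K$ is a sufficiently large constant and $L$ is large.

Thus $f=\hat\varphi$ for an $(L,r)$-admissible function $\varphi\in C^\infty$. Lemma 1 completes it to an even orthogonal $C^\infty$ function of order $L$ on the same interval. This proves Theorem 1(ii). ■

For later use, we record that there is a $c_L>0$ such that

$$A_\varphi(\omega)\le1-2c_L\,\omega^{2L}\quad(\omega\in I),\qquad|f(\omega)|\le\tfrac12\quad(|\omega|\ge\pi). \tag{18}$$

### 4.3. Scaling Functions

A generator $\phi$ is *$M$-refinable* if $\hat\phi(M\xi)=H(\xi)\hat\phi(\xi)$ for some trigonometric polynomial $H$. Theorem 1(i) applies to such functions for every $M$. The next result shows that its constant is the best one that holds for all $M$.

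THEOREM 2. *Let $L\ge2$. For every odd $M$ that is sufficiently large in terms of $L$, there is a real symmetric orthogonal $M$-refinable function of order $L$ with length at most $2L/\gamma+CL^{1/5}\log L$.*

*Proof.* We may assume that $L$ is large. Fix $\varphi$, $f$, and $r$ as in Section 4.2. We transfer $\varphi$ to the grid $\mathbb Z/M$, on which each point is given the mass $1/M$.

Write $f=(\sin(\omega/2)/(\omega/2))^LF$. The entire function $F$ has type at most $r-L/2$ and decreases rapidly in horizontal strips. For a real even polynomial $p$ of degree less than $2L$, put

$$f_M(\omega)=\left(\frac{\sin(\omega/2)}{M\sin(\omega/2M)}\right)^{L}\sum_{j\in\mathbb Z}(pF)(\omega+2\pi Mj).$$

By Poisson summation, $f_M$ is the Fourier transform of a real even grid function $\varphi_M$ supported in $(-r,r)$. The autocorrelation of $\varphi_M$ at integer lags has the symbol $A_M(\omega)=\sum_{|k|<M/2}f_M(\omega+2\pi k)^2$.

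As $M\to\infty$, $f_M\to pf$ locally uniformly in $\mathbb C$. Hence the linear map from $p$ to the Taylor polynomial of $f_M$ of degree less than $2L$ tends to the identity. For large $M$, we can therefore choose $p=p_M\to1$ so that $f_M=1+O(\omega^{2L})$. Then $(f_M-f)/\omega^{2L}\to0$ uniformly on $I$.

For $|\omega|\le\pi M$, we have $|f_M(\omega)|\le C_L|\sin(\omega/2)/\omega|^L$, with $C_L$ independent of $M$. By dominated convergence, $(A_M-A_\varphi)/\omega^{2L}\to0$ uniformly on $I$. In view of (18), for large $M$,

$$A_M\le1-c_L\omega^{2L}\quad\text{on }I,\qquad|f_M|\le\tfrac23\quad\text{for }\pi\le|\omega|\le\pi M.$$

We now repeat the proof of Lemma 1 on the grid, with $B=1$ and a small $\eta$ independent of $M$. We also require $w$ to be orthogonal to the polynomials of degree less than $L$. The number of linear conditions on $w$ stays bounded, so they can be met when $M$ is large. We then have $|\hat w(\omega)|\le\sqrt\eta\,\min(1,|\omega|^L)$.

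The completed transform is $g=f_M+2\operatorname{Re}(q\hat w)$, where $|q|^2=1-A_M$. On $I$, it satisfies

$$|g|\le1-\tfrac12|q|^2+2\sqrt\eta\,|q|\,|\omega|^L,\qquad|q|\ge\sqrt{c_L}\,|\omega|^L.$$

For $\pi\le|\omega|\le\pi M$, it satisfies $|g|\le\frac23+2\sqrt\eta$. If $\eta$ is small enough, it follows that $|g|<1$ for $0<|\omega|\le\pi M$.

Put $H(\xi)=g(M\xi)$. This cosine polynomial has degree at most $Mr$ and zeros of order at least $L$ at $2\pi k/M$, $0<k<M$. It also satisfies

$$H(0)=1,\qquad\sum_{k=0}^{M-1}H(\xi+2\pi k/M)^2=1,\qquad|H|<1\ \text{off }2\pi\mathbb Z.$$

The product $\hat\phi(\omega)=\prod_{j\ge1}H(M^{-j}\omega)$ defines an even function $\phi\in L_2$, by the standard argument in [9, Chap. 6]. It has order $L$ and length at most $2rM/(M-1)$.

Orthogonality follows from Cohen's argument [8]. We have $A_\phi(0)=1$ and

$$A_\phi(M\xi)=\sum_{k=0}^{M-1}H(\xi+2\pi k/M)^2A_\phi(\xi+2\pi k/M).$$

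If $A_\phi$ is not constant, then one of its extreme values differs from one. It is attained on a finite set $Z\subset\mathbb R/2\pi\mathbb Z$ with $0\notin Z$. Each point of $Z$ has a preimage under $\xi\mapsto M\xi$ at which $H\ne0$, and all such preimages lie in $Z$. By counting, each point has exactly one. Thus $|H|=1$ at a point of $Z$, which is impossible. ■

## 5. WHAT QUASI-ORTHOGONALITY SAVES

The lower bound used (5) at frequencies where both sides are exponentially small. An exponentially small violation of $A_\varphi\le1$ is enough to escape it.

THEOREM 3. *For every $\alpha>1+2/\pi$, there is a $c=c(\alpha)>0$ with the following property. For all sufficiently large $L$, some real even quasi-orthogonal function $\varphi$ of order $L$ has length at most $\alpha L$ and satisfies*

$$A_\varphi(\omega)=1+e^{-cL}\sin^{2L}(\omega/2).$$

The operator (1) then differs by $e^{-cL}$ in norm from the orthogonal projector onto the closed span of the translates of $\varphi$. Yet if $\alpha<2/\gamma$ and $L$ is large, no real symmetric orthogonal function of order $L$ has length at most $\alpha L$.

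*Proof.* We use classical facts about the Bessel function $J_\nu$ of positive integer order [16]. It has exponential type one, and $|J_\nu|\le1$ on $\mathbb R$. It is a positive multiple of $z^\nu\prod_k(1-z^2/j_{\nu,k}^2)$, with $j_{\nu,k}>\nu$. For fixed $0<t<1$,

$$\lim_{\nu\to\infty}\nu^{-1}\log J_\nu(\nu t)=\sqrt{1-t^2}-\operatorname{artanh}\sqrt{1-t^2}.$$

This limit is $O((1-t)^{3/2})$ as $t\to1$.

Choose $\varepsilon>0$ with $1+2(1+\varepsilon)/\pi<\alpha$. Let $\nu=L+\lceil\varepsilon L\rceil$ and

$$S(z)=\sin^L(z/2)\,(\pi/z)^{\nu-L}\,J_\nu(\nu z/\pi).$$

This function has the form required in Lemma 2. Its type is $r=L/2+\nu/\pi$, and $2r\le\alpha L$ for large $L$. For $|\omega|\ge\pi$, it satisfies $|S(\omega)|\le\pi|\sin(\omega/2)|^L/|\omega|$. On the other hand,

$$\lim_{L\to\infty}L^{-1}\log S(\pi t)=\varepsilon\log(1/t)+O((1-t)^{3/2}),$$

which is positive for $t$ close to one. Hence $S_*\ge e^{cL}$ for some $c>0$ and all large $L$.

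By Lemma 2, the generator $\varphi_0$ with transform $f_S$ has order $L$ and satisfies, for large $L$,

$$A_{\varphi_0}(\omega)\le1+CL^2e^{-2cL}\sin^{2L}(\omega/2)\le1+e^{-cL}\sin^{2L}(\omega/2)=:B(\omega).$$

The degree of $B$ is $L<2r$, so Lemma 1 applies. The completed function is quasi-orthogonal because it has order $L$ and $B=1+O(\omega^{2L})$. ■

## 6. CONCLUSION

Every real symmetric quasi-orthogonal function with a nonexpansive quasi-projection can be made exactly orthogonal without enlarging its supporting interval. The resulting convex problem has the asymptotic threshold $2L/\gamma$, and the same threshold governs real symmetric orthonormal scaling functions when the dilation factor is free. Allowing the norm of the quasi-projection to exceed one by an exponentially small amount lowers the threshold by a multiple of $L$.

Several questions are not settled here:

- We have not determined the best constant for a fixed dilation factor.
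- We do not claim that $1+2/\pi$ is optimal in Theorem 3, or that the error term in (2) is sharp.
- Proposition 1 and Theorem 1 give the asymptotic minimal *radius* of an orthogonal quasi-interpolant. The minimal length of one whose support is not centered at the origin is a separate problem.
- The correction (4) oscillates on a fine scale, and we give no bounds on its derivatives. The cost of imposing such bounds is unknown.

## APPENDIX: PROOF OF PROPOSITION 2

*The two inverse maps.* Let $s=a+ib$ with $a>0$. The function $e^{J(s)}=e^{2s}(s-1)/(s+1)$ is analytic in the whole right half-plane. A direct calculation shows that its modulus is less than, equal to, or greater than one according as $|s|^2$ is less than, equal to, or greater than

$$R=2a\coth2a-1. \tag{A-1}$$

On the positive real axis, the modulus is less than one exactly when $a<\gamma$. Its level set at one, together with the origin, is therefore the Jordan curve

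$$\Gamma:\quad b=\pm\sqrt{R-a^2},\qquad0\le a\le\gamma.$$

Let $D_0$ be the interior of $\Gamma$, which contains $(0,1]$. Let $D_1$ be the part of the right half-plane outside $\Gamma$.

The function $e^J$ has modulus one on $\Gamma$ and a single simple zero in $D_0$. It thus maps $D_0$ conformally onto the unit disc. Next, $\operatorname{Re}J$ is positive in $D_1$ and tends to zero at its finite boundary points, and $J(s)\sim2s$ at infinity. Hence $J$ maps $D_1$ properly onto the right half-plane. Large values are taken only once, so this map is conformal too. This defines $s_0(z)\in D_0$ and $s_1(z)\in D_1$. The relations $s_j(-\bar z)=\overline{s_j(z)}$ show that $U$ and $Y$ are even.

Near the origin,

$$J(s)=\pm i\pi-\tfrac23s^3+O(s^5),\qquad\pm\operatorname{Im}s>0. \tag{A-2}$$

Thus $J$ maps the upper half of $\Gamma$ onto $i[0,\pi]$. It maps the positive imaginary axis onto $i(\pi,\infty)$, since $J(it)=i(\pi+2t-2\arctan t)$. For $\omega\in I$, let $s(\omega)\in\Gamma$ be the point with $J(s(\omega))=i\omega$, where $s(\pm\pi)=0$. The boundary values are then

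$$s_0(\omega+2\pi k)=s(\omega),\quad s_1(\omega)=\overline{s(\omega)}\quad(\omega\in I),\qquad s_1(\omega)\in i\mathbb R\quad(|\omega|\ge\pi). \tag{A-3}$$

Since $J'$ vanishes only at $0$, each $s_j$ continues analytically across the real axis wherever it is nonzero. The exceptional points $z_0$ are the odd multiples of $\pi$ for $s_0$, and $\pm\pi$ for $s_1$. Near them, (A-2) gives

$$|s_j(z)|\asymp|z-z_0|^{1/3}. \tag{A-4}$$

*Derivatives.* We have $s_0'=i/J'(s_0)$ and $s_1'=-i/J'(s_1)$. The function $h$ is locally the real part of an analytic function with derivative $2\sigma s^2/(s^2-\gamma^2)$. Setting $\beta=\sigma(\gamma^2-1)>0$, we obtain

$$\partial_yU+i\partial_\omega U=\beta\left(\frac1{\gamma^2-s_0^2}-\frac1{\gamma^2-s_1^2}\right),\qquad\partial_yY+i\partial_\omega Y=\frac1{s_0^2}-\frac1{s_1^2}. \tag{A-5}$$

*Proof of* (a). Both $h$ and $\operatorname{Re}s$ vanish on the imaginary axis. The halving relations and the values at $\pi$ therefore follow from (A-3). For $0<\omega<\pi$, the point $s(\omega)$ lies in the open first quadrant, so

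$$U'(\omega)=2\beta\operatorname{Im}\frac1{\gamma^2-s(\omega)^2}>0.$$

The upper half of $\Gamma$ is a graph over $[0,\gamma]$, so $Y(\omega)=4\operatorname{Re}s(\omega)$ decreases.

*Proof of* (b). By (A-3) and (A-5), both normal derivatives vanish for $0<|\omega|<\pi$. The reflected functions are therefore harmonic there. The function $s_0-\gamma$ has simple zeros exactly on $2\pi\mathbb Z$, and $s_1-\gamma$ has a single simple zero, at $0$. This gives the continuity statement, and it shows that the singularity of $U-\log|z\sin(z/2)|$ at $0$ is removable.

Furthermore, $2\operatorname{Re}s_1-y=\log|(s_1+1)/(s_1-1)|$ is bounded. Hence

$$Y-y\qquad\text{and}\qquad U-\sigma y-\log|1-e^{iz}|-\log|z/(z+i)|$$

are bounded harmonic functions for $y>0$. Each of the two logarithms is the Poisson integral of its boundary values. The growth bounds and the Poisson representations follow.

*Proof of* (c). On $\mathbb R$, (A-4), (A-5), and the simple zeros just mentioned give $|U'|\le C/d(\omega)$ and $|Y'|\le Cd(\omega+\pi)^{-2/3}$. Near $\pi$, (A-5) gives

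$$|\nabla U|\le C(|s_0|^2+|s_1|^2)\le C|z-\pi|^{2/3},$$

and $U(\pi)=0$. Finally, $R\le4a^2/3$, so $Y\ge2\operatorname{Re}s_0\ge\sqrt3\,|s_0|$. The lower bound for $Y$ follows from (A-4).

*Proof of* (d). The upper bounds follow from (A-4) and (A-5). Near $2\pi k$, $k\ne0$, we also use the fact that $U-\log|z-2\pi k|$ is smooth up to the real axis.

For the lower bounds, we claim that

$$\gamma^2\operatorname{Re}s^2\ge|s|^4,\qquad s\in\Gamma. \tag{A-6}$$

For $s\ne0,\gamma$, this is equivalent to each of the inequalities $\operatorname{Re}(\gamma^2-s^2)^{-1}\ge\gamma^{-2}$ and $\operatorname{Re}s^{-2}\ge\gamma^{-2}$. Since $s_1^2<0$ for $|\omega|>\pi$, (A-5) then yields $\partial_yU\ge0$ and $\partial_yY\ge\gamma^{-2}$.

To prove (A-6), put $t=2a\in(0,2\gamma]$. On $\Gamma$, we have $|s|^2=R=t\coth t-1$ and $\operatorname{Re}s^2=t^2/2-R$. We must therefore show that

$$D(t)=t^2/2-R-R^2/\gamma^2\ge0.$$

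The function $R$ is increasing and satisfies $tR'=t^2-R-R^2$. Write $\rho=R/\gamma^2$. At any zero of $D$, we have $t^2=2R(1+\rho)$, and substitution gives

$$tD'(t)=R\,\bigl[\,1-(2-\gamma^2)\,\rho\,(1+2\rho)\,\bigr]. \tag{A-7}$$

Since $\gamma^2=1.439\ldots$, the bracket is strictly decreasing in $t$.

Near zero, $D(t)\sim t^2/6>0$. At $t=2\gamma$, we have $D=0$ and $\rho=1$, so the bracket equals $3\gamma^2-5<0$. Hence $D$ is also positive just to the left of $2\gamma$.

If $D$ were negative somewhere, there would be zeros $0<t_1<t_2<2\gamma$ with $D'(t_1)\le0\le D'(t_2)$. This contradicts the strict decrease of the bracket in (A-7). ■

## REFERENCES

1. E. Belogay and Y. Wang, Compactly supported orthogonal symmetric scaling functions, *Appl. Comput. Harmon. Anal.* **7** (1999), 137–150.
2. N. Bi, L. Debnath, and Q. Sun, Asymptotic behavior of M-band scaling functions of Daubechies type, *Z. Anal. Anwendungen* **17** (1998), 813–830.
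3. T. Blu, P. Thévenaz, and M. Unser, MOMS: Maximal-order interpolation of minimal support, *IEEE Trans. Image Process.* **10** (2001), 1069–1080.
4. R. P. Boas, "Entire Functions," Academic Press, New York, 1954.
5. C. K. Chui and W. He, Compactly supported tight frames associated with refinable functions, *Appl. Comput. Harmon. Anal.* **8** (2000), 293–319.
6. C. K. Chui and J.-A. Lian, Construction of compactly supported symmetric and antisymmetric orthonormal wavelets with scale = 3, *Appl. Comput. Harmon. Anal.* **2** (1995), 21–51.
7. T. Claeys and D. Wang, Random matrices with equispaced external source, *Comm. Math. Phys.* **328** (2014), 1023–1077.
8. A. Cohen, Ondelettes, analyses multirésolutions et filtres miroirs en quadrature, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 439–459.
9. I. Daubechies, "Ten Lectures on Wavelets," SIAM, Philadelphia, 1992.
10. B. Han, Symmetric orthonormal scaling functions and wavelets with dilation factor 4, *Adv. Comput. Math.* **8** (1998), 221–247.
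11. W. Lawton, Applications of complex valued wavelet transforms to subband decomposition, *IEEE Trans. Signal Process.* **41** (1993), 3566–3568.
12. A. Petukhov, Construction of symmetric orthogonal bases of wavelets and tight wavelet frames with integer dilation factor, *Appl. Comput. Harmon. Anal.* **17** (2004), 198–210.
13. E. B. Saff and V. Totik, "Logarithmic Potentials with External Fields," Springer, Berlin, 1997.
14. G. Strang and G. Fix, A Fourier analysis of the finite element variational method, *in* "Constructive Aspects of Functional Analysis," Edizioni Cremonese, Rome, 1971.
15. M. Unser, Quasi-orthogonality and quasi-projections, *Appl. Comput. Harmon. Anal.* **3** (1996), 201–214.
16. G. N. Watson, "A Treatise on the Theory of Bessel Functions," 2nd ed., Cambridge Univ. Press, Cambridge, 1944.
17. X. Zhuang, Construction of symmetric complex tight d-wavelet frames from pseudo splines via matrix extension with symmetry, arXiv:1003.3500, 2010.
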